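# Transcendental convergence exponents for an approximation hierarchy in polynomial conic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dickinson and Povh introduced a hierarchy of linear conic relaxations for polynomial conic optimization over the non-negative orthant, and proved that it converges. We determine its error, up to constant factors, on a family of problems whose constraints are concentric ellipsoids, in the regime where the ellipsoids are small relative to the level or collapse to a point. The error is governed by the fundamental solution of an elliptic Bellman equation formed from the constraints.

For a problem with integer data, two variables, a linear objective and two convex quadratic constraints, the error at level $r$ is $\Theta(r^{-\omega})$, where $\omega=\frac32-\frac{\pi}{4\arctan\sqrt2}=0.6778\ldots$ is transcendental. Every real $\omega\ge\frac12$ is the exact exponent of some problem in at most three variables. For the hierarchy enhanced by its redundant positive semi-definite constraint, every real $\omega\ge\frac72$ occurs, and transcendental exponents again occur with integer data. These problems have no strictly feasible point. For the basic hierarchy we also find transcendental exponents in strictly feasible convex problems, over arbitrarily long ranges of levels.

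**Keywords:** *polynomial conic optimization; approximation hierarchy; Pólya's Positivstellensatz; convergence rate; Bellman equation; fundamental solution*

**Mathematics Subject Classification (2020)** *14P10; 35J60; 41A25; 90C05; 90C22; 90C23*

## 1 Introduction

In a polynomial optimization problem (POP) a polynomial is minimized subject to polynomial inequalities. Allowing conic constraints gives a wider class, which contains polynomial semi-definite problems (PSDPs) and polynomial second-order cone problems (PSOCPs). Using their extension [7] of Pólya's Positivstellensatz, Dickinson and Povh [8] constructed a hierarchy of relaxations for this class in which the cones do not grow with the level $r$. They proved asymptotic convergence, and observed that a redundant positive semi-definite constraint improves the bounds in practice. We ask how far their convergence theorem can be sharpened into a statement about the rate on a given problem.

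On the simplex, Pólya's theorem gives an error of $O(1/r)$ [5, 14]. For scalar constraints and a feasible set with nonempty interior, Mai, Magron, Lasserre and Toh [12] proved a bound $O(r^{-c})$ for relaxations of Dickinson–Povh type, with an unspecified $c>0$. For the related Krivine–Stengle and extended Handelman hierarchies, Heijmans-Kuryatnikova, Vera and Zuluaga [9] obtained $O(r^{-1/(2\mathrm L)})$, where $\mathrm L$ is a Łojasiewicz exponent of the constraints.

Matching lower bounds are available for sum-of-squares hierarchies. Stengle's example [15] has error $\Theta(r^{-2})$ [10], and optimal worst-case rates have recently been announced in [2]. These rates are integer powers of $r$, up to logarithms. Since Łojasiewicz exponents are rational, one might hope that the exact exponent on a given problem is always a rational invariant of this kind. We show that this is false for the Dickinson–Povh hierarchy.

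The main contributions of this paper are:

- For concentric ellipsoidal constraints of radius $\delta\ge0$, and objectives whose leading term at the centre is a power of a linear form, we give matching upper and lower bounds on the error at all levels $C\le r\le c/\delta^2$ (Theorem 3.1). For $\delta=0$ this covers all large levels.
- We deduce that on the problem
$$
\begin{aligned}
\min_{\mathbf x\in\mathbb R^2_+}\quad & x_1\\
\text{s.t.}\quad & 2(x_1-1)^2+(x_2-1)^2\le0,\\
& (x_1-1)^2+2(x_2-1)^2\le0,\qquad x_1+x_2\le4,
\end{aligned}\tag{1}
$$
the error is $\Theta(r^{-\omega_0})$, where $\omega_0=\frac32-\frac{\pi}{4\arctan\sqrt2}$ is transcendental. Replacing the coefficient $2$ by $\kappa>1$ gives every exponent in $(\frac12,1)$, although the objective, the feasible set and the Łojasiewicz exponent stay the same (Example 4.2). Every real $\omega\ge\frac12$ is the exact exponent of some POP (Corollary 4.3).
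- For each $d\ge2$ and each real $\omega\ge d+\frac32$ we construct a POP with error $\Theta(r^{-\omega})$, on which this rate is unchanged by adding any conic constraints of degree at most $d$ that hold on the whole orthant (Theorem 3.7 and Corollary 4.3). The case $d=2$ includes the enhancement of [8].

We know of no earlier example in which a Positivstellensatz hierarchy has been proved to have an irrational convergence exponent on a fixed problem.

The upper bound comes from viewing a dual solution as the coefficient array of a Bernstein polynomial, which is then a non-negative supersolution of a Bellman equation. The lower bound comes from sampling a modified fundamental solution on the integer lattice. Several ingredients are due to others. Bernstein approximation was applied to optimization over the simplex in [6], and subharmonic Bernstein polynomials were studied in [11]. The fundamental solutions are those of Armstrong, Sirakov and Smart [1], and our barrier argument is of the three-spheres type used by Cutrì and Leoni [4].

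We write $\mathbf e$ for the all-ones vector, $\bar{\mathbf x}=\mathbf x-\mathbf e$, and $|\alpha|=\mathbf e^\top\alpha$ for $\alpha\in\mathbb N^n$. The closed Euclidean ball of radius $s$ about the origin is $B_s$. The letters $c,C$ denote positive constants, which may change from line to line but never depend on the level, on $\delta$, or on a dual solution. We write $a\asymp b$ if $cb\le a\le Cb$.

## 2 Polynomial conic optimization

### 2.1 The hierarchy and its dual

Consider the problem
$$
\min_{\mathbf x\in\mathbb R^n_+} f(\mathbf x)\quad\text{s.t.}\quad \mathbf g_i(\mathbf x)\in\mathcal K_i^*\ \text{ for all } i,\tag{2}
$$
with finitely many constraints. Here $f$ has degree $d_0\ge1$, the polynomial vector $\mathbf g_i$ has degree $d_i$, and $\mathcal K_i^*$ is the dual of a convex cone $\mathcal K_i$. At level $r$ put $N=r+\max_{i\ge0}d_i$. Let $\mathcal M_N\subseteq\mathbb R[\mathbf x]_{\le N}$ be the convex cone generated by
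$$
\mathbf x^\alpha\quad(|\alpha|\le N),\qquad \mathbf x^\alpha\langle\mathbf y,\mathbf g_i(\mathbf x)\rangle\quad(\mathbf y\in\mathcal K_i,\ |\alpha|\le N-d_i).
$$
The bound of [8] and its error are
$$
\lambda_r=\sup\{\lambda:(1+\mathbf e^\top\mathbf x)^{N-d_0}(f-\lambda)\in\mathcal M_N\},\qquad \operatorname{err}_r=\operatorname{val}(2)-\lambda_r .
$$
The enhanced hierarchy of [8, Subsection 3.5] is obtained by first adding to (2) the constraint
$$
\begin{pmatrix}1&\mathbf x^\top\\ \mathbf x&\mathbf x\mathbf x^\top\end{pmatrix}\succeq0.\tag{3}
$$

Let $\mathcal M_N^*$ be the cone of linear functionals on $\mathbb R[\mathbf x]_{\le N}$ that are non-negative on $\mathcal M_N$.

**Lemma 2.1.** *Suppose that $R-\mathbf e^\top\mathbf x\ge0$ is one of the constraints, where $R>0$, and let $\ell=(1+\mathbf e^\top\mathbf x)/(n+1)$. Every nonzero $L\in\mathcal M_N^*$ satisfies*
$$
0<L(\ell^{j+1})\le\tfrac{1+R}{n+1}L(\ell^j)\qquad(0\le j<N),\tag{4}
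$$
*and*
$$
\lambda_r=\inf_{L\in\mathcal M_N^*\setminus\{0\}}\frac{L(f\ell^{N-d_0})}{L(\ell^{N-d_0})}.\tag{5}
$$

*Proof.* We have $0\le L(x_i\mathbf x^\alpha)\le RL(\mathbf x^\alpha)$ for $|\alpha|<N$, so $L\ne0$ implies $L(1)>0$. Powers of $\ell$ have non-negative coefficients and a positive constant term. Together with $L(\ell^j(R-\mathbf e^\top\mathbf x))\ge0$, this gives (4).

The inequality "$\le$" in (5) is immediate. If $\lambda$ is below the infimum, then every nonzero $L\in\mathcal M_N^*$ is strictly positive on $(f-\lambda)\ell^{N-d_0}$. By the finite-dimensional separation theorem, this polynomial belongs to $\mathcal M_N$. $\square$

### 2.2 Ellipsoidal constraints

Let $n\ge2$, let $\mathcal A$ be a nonempty compact set of positive definite matrices of order $n$, and put $q_A=\bar{\mathbf x}^\top A\bar{\mathbf x}$. For $\delta\ge0$ we study
$$
\begin{aligned}
\min_{\mathbf x\in\mathbb R^n_+}\quad&f(\mathbf x)\\
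\text{s.t.}\quad&\delta^2-q_A(\mathbf x)\ge0\quad\text{for all }A\in\mathcal A,\\
&2n-\mathbf e^\top\mathbf x\ge0.
\end{aligned}\tag{6}
$$
The quadratic inequalities form one conic constraint. Its cone $\mathcal K$ is generated by the pairs $(1,A)$ and is regarded as a subset of its linear span, and $\mathbf g$ is the orthogonal projection of $(\delta^2,-\bar{\mathbf x}\bar{\mathbf x}^\top)$ onto that span. Both assumptions of the convergence theorem in [8] then hold. For finite $\mathcal A$, listing the inequalities separately gives the same hierarchy.

**Assumption 2.2.** *There are $\mathbf a\ne\mathbf 0$ and $k\ge1$ such that $f=f(\mathbf e)+(\mathbf a^\top\bar{\mathbf x})^k+{}$terms of degree greater than $k$ in $\bar{\mathbf x}$.*

Every polynomial with $\nabla f(\mathbf e)\neq\mathbf 0$ satisfies this with $k=1$.

### 2.3 The exponent of the constraints

For $\gamma\in\mathbb R$ and $t>0$ let $\psi_\gamma(t)=\int_1^ts^{\gamma-1}\,ds$. We use the following known result.

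**Theorem 2.3** ([1, Theorem 3] and [3, Theorem 6.6])**.** *There is a unique number $\gamma=\gamma(\mathcal A)<1$ with the following property. For some $\beta\in(0,1)$ there is a positive function $\varrho\in C^{2,\beta}_{\rm loc}(\mathbb R^n\setminus\{0\})$, positively homogeneous of degree one, such that $\Psi=\psi_\gamma\circ\varrho$ satisfies*
$$
\min_{A\in\mathcal A}\operatorname{tr}\big(AD^2\Psi(\xi)\big)=0\qquad\text{for all }\xi\ne0.\tag{7}
$$

In the notation of [1], the operator is $F(M)=-\max_A\operatorname{tr}(AM)$ and its scaling exponent is $-\gamma$. Up to normalization, $-\Psi$ is its upward-pointing fundamental solution. The $C^{2,\beta}$ regularity is the Evans–Krylov theorem. In every example of Section 4 we give $\varrho$ explicitly.

We set $\varrho(0)=0$ and write $\psi=\psi_\gamma$. For $t\ge2$,
$$
\psi(t)\asymp\begin{cases}t^\gamma&\text{if }\gamma>0,\\ \log t&\text{if }\gamma=0,\\ 1&\text{if }\gamma<0.\end{cases}\tag{8}
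$$
In particular $t^\gamma\le C\psi(t)$ and $\psi(t)=o(t)$.

## 3 Approximation error

### 3.1 Main result

Throughout this section
$$
\tau=\min\Big\{\sqrt N,\ \frac1{\delta\sqrt N}\Big\},
$$
so that $\tau=\sqrt N$ when $\delta=0$. If $\tau$ is large, then so is $N$.

**Theorem 3.1.** *Under Assumption 2.2 there are positive constants $c,C,\tau_0$, depending only on $\mathcal A$ and $f$, such that the error on problem (6) satisfies*
$$
\frac{c}{N^{k/2}\,\psi(\tau)}\ \le\ \operatorname{err}_r\ \le\ \frac{C}{N^{k/2}\,\psi(\tau)}
$$
*for all $r\in\mathbb N$ and $\delta\ge0$ with $\tau\ge\tau_0$. In particular, for $\delta=0$ and $r\to\infty$,*
$$
\operatorname{err}_r\asymp\begin{cases}r^{-(k+\gamma)/2}&\text{if }\gamma>0,\\ r^{-k/2}/\log r&\text{if }\gamma=0,\\ r^{-k/2}&\text{if }\gamma<0.\end{cases}
$$

We prove the two estimates for a slightly more general multiplier, which is needed in Subsection 3.5. Fix $\mathbf p\in\mathbb R^n$ with positive entries and $\mathbf e^\top\mathbf p<1$, and let
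$$
\ell=1+\mathbf p^\top\bar{\mathbf x}.
$$
The choice $\mathbf p=\mathbf e/(n+1)$ gives the polynomial in Lemma 2.1. We call a linear functional $L$ *$(N,\delta)$-admissible* if
$$
L(\mathbf x^\alpha)\ge0\quad(|\alpha|\le N),\qquad L\big(\mathbf x^\alpha(\delta^2-q_A)\big)\ge0\quad(|\alpha|\le N-2,\ A\in\mathcal A).
$$

### 3.2 Upper bound

For $\xi\in\mathbb R^n$ put $p_i(\xi)=p_i+\xi_i/\sqrt N$ for $i=1,\dots,n$, and $p_0(\xi)=1-\sum_{i\ge1}p_i(\xi)$. Fix $c_0>0$ such that these $n+1$ functions are bounded below by a positive constant on $B_{c_0\sqrt N}$. Let $\mathcal B_N$ be the convex cone generated by the products $\prod_{i=0}^np_i(\xi)^{\alpha_i}$ with $\sum_i\alpha_i\le N$.

**Lemma 3.2.** *For each $j\ge0$ there is $C$ such that $\sup_{B_1}\|D^jh\|\le C\int_{B_2}h$ for all large $N$ and all $h\in\mathcal B_N$.*

*Proof.* The left side is subadditive in $h$ and the right side is additive, so it suffices to treat one product. Expanding the logarithm of each factor gives
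$$
h(\zeta)=h(0)\exp\big(\mathbf b^\top\zeta+O(1)\big)\qquad(\zeta\in\mathbb C^n,\ \|\zeta\|\le2),
$$
with a real vector $\mathbf b$. The remainder is uniformly bounded because there are at most $N$ factors and each contributes $O(1/N)$.

Cauchy's estimates give $\sup_{B_1}\|D^jh\|\le Ch(0)\exp(\frac32\|\mathbf b\|)$. Integrating over the part of $B_2$ on which $\mathbf b^\top\xi\ge\frac32\|\mathbf b\|$ gives $\int_{B_2}h\ge c\,h(0)\exp(\frac32\|\mathbf b\|)$. $\square$

**Proposition 3.3.** *Fix $\nu\in\mathbb N^n\setminus\{0\}$. If $\tau$ is sufficiently large, then every $(N,\delta)$-admissible $L$ satisfies*
$$
\big|L(\bar{\mathbf x}^\nu\ell^{N-|\nu|})\big|\le\frac{C\,L(\ell^N)}{N^{|\nu|/2}\,\psi(\tau)}.
$$

*Proof.* We divide the proof into three steps.

*Step 1: a differential inequality.* Let
$$
\ell_\xi=\ell+\frac{\xi^\top\bar{\mathbf x}}{\sqrt N}=p_0(\xi)+\sum_{i=1}^np_i(\xi)x_i,
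$$
and define
$$
u(\xi)=L(\ell_\xi^N),\qquad v(\xi)=(N-1)\delta^2L(\ell_\xi^{N-2}),\qquad \mu_A(\xi)=(N-1)L\big((\delta^2-q_A)\ell_\xi^{N-2}\big).
$$
By the multinomial theorem and admissibility, these functions belong to $\mathcal B_N$. Differentiating twice gives the exact identity
$$
\operatorname{tr}(AD^2u)=v-\mu_A.\tag{9}
$$
The polynomial $\ell_\xi^N-p_0(\xi)^2\ell_\xi^{N-2}$ has non-negative coefficients for $\xi\in B_{c_0\sqrt N}$, and $\delta^2N\le\tau^{-2}$. Hence, with $\theta=C_0/\tau$ for a suitable constant $C_0$,
$$
\operatorname{tr}(AD^2u)\le v\le\theta^2u\qquad\text{on }B_{c_0\sqrt N},\text{ for all }A\in\mathcal A.\tag{10}
$$
We may assume that $\theta\le1$.

*Step 2: comparison with the fundamental solution.* Let $\xi_0$ minimize $u$ on $\{\varrho\le1\}$, and put $u_0=u(\xi_0)$. Then $0\le u_0\le u(0)$. Define
$$
K=\max_{\varrho(\xi)\le1}\|\xi\|^2,\qquad \theta_1=\frac{\theta^2}{\min_A\operatorname{tr}A},\qquad T=c_1\tau .
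$$
Here the constant $c_1>0$ is so small that $\|\xi\|\le c_0\sqrt N$ and $\theta_1\|\xi\|^2\le1$ whenever $\varrho(\xi)\le T$. On the region $1\le\varrho\le T$ consider
$$
b(\xi)=u_0\Big(1-\frac{2\Psi(\xi)}{\psi(T)}+\theta_1(\|\xi\|^2-K)\Big).
$$
We have $b\le u_0\le u$ where $\varrho=1$, and $b\le0\le u$ where $\varrho=T$. Throughout the region $b\le2u_0$.

Suppose that $u-b$ has a negative minimum. It is attained at an interior point, where $D^2u\succeq D^2b$. By (7) we can choose $A\in\mathcal A$ with $\operatorname{tr}(AD^2\Psi)=0$ at that point. There (10) gives
$$
\theta^2u\ge\operatorname{tr}(AD^2b)=2u_0\theta_1\operatorname{tr}A\ge2u_0\theta^2 .
$$
Thus $u\ge2u_0\ge b$ at the minimum, which is a contradiction. Therefore $u\ge b$.

Since $\psi(T)\asymp\psi(\tau)$ and $\theta_1\le C/\psi(\tau)$, on any fixed ball we obtain, for large $\tau$,
$$
u\ge(1-\varepsilon)u_0,\qquad\text{where }\varepsilon=C/\psi(\tau).\tag{11}
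$$

*Step 3: bounding the derivatives.* Fix $A\in\mathcal A$ and write $\mathcal L=\operatorname{tr}(AD^2\,\cdot\,)$. Choose a constant $R_1$ such that $E=\xi_0+A^{1/2}B_{R_1}$ contains $B_3$ for every possible $\xi_0$. Apply (11) on a fixed ball containing all these ellipsoids, and put
$$
w=u-(1-\varepsilon)u_0+\theta^2u_0 .
$$
On $E$ we have $w\ge\theta^2u\ge0$, because $u-(1-\varepsilon)u_0\ge0$ and $\theta\le1$. Hence, by (10),
$$
\mathcal Lw\le v\le w\ \text{ on }E,\qquad w(\xi_0)=(\varepsilon+\theta^2)u_0\le\frac{Cu(0)}{\psi(\tau)}.
$$

For $0\le s\le R_1$ let $M(s)$ be the mean of $w(\xi_0+sA^{1/2}\mathbf v)$ over unit vectors $\mathbf v$. Then $(s^{n-1}M')'\le s^{n-1}M$, so $M'(s)\le\int_0^sM$. Gronwall's inequality gives $M(s)\le CM(0)$. Consequently
$$
\int_{B_3}v\le\int_{B_3}w\le\frac{Cu(0)}{\psi(\tau)}.
$$
Take a fixed smooth $\phi\ge0$ that is supported in $B_3$ and equals one on $B_2$. By (9) and integration by parts,
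$$
\int_{B_2}\mu_A\le\int\phi v-\int w\,\mathcal L\phi\le\frac{Cu(0)}{\psi(\tau)}.
$$
Lemma 3.2, applied to $v$ and to $\mu_A$, now bounds $\mathcal Lw=v-\mu_A$ in $C^{|\nu|}(B_1)$ by $Cu(0)/\psi(\tau)$.

We finally use the interior estimate
$$
|\partial^\nu w(0)|\le C\big(\|w\|_{L^1(B_1)}+\|\mathcal Lw\|_{C^{|\nu|}(B_1)}\big).
$$
After a linear change of coordinates, this follows by subtracting the Newtonian potential of a cut-off of $\mathcal Lw$ and applying the derivative estimate for harmonic functions. As $\nu\ne0$, we obtain $|\partial^\nu u(0)|\le Cu(0)/\psi(\tau)$. The result follows from
$$
u(0)=L(\ell^N),\qquad\partial^\nu u(0)=N^{-|\nu|/2}\frac{N!}{(N-|\nu|)!}\,L(\bar{\mathbf x}^\nu\ell^{N-|\nu|}).\qquad\square
$$

### 3.3 Lower bound

We first turn $\Psi$ into a smooth strict subsolution, with enough slack to replace derivatives by differences. Composition with a scalar function is used for a similar purpose in [1, Lemma 3.3].

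Write $\langle\xi\rangle=1+\|\xi\|$ and $\partial_{\mathbf a}=\mathbf a^\top\nabla$. Let $G$ be a centred Gaussian vector with covariance $\operatorname{Diag}(\mathbf p)-\mathbf p\mathbf p^\top$.

**Lemma 3.4.** *There are $U\in C^\infty(\mathbb R^n)$ and $\xi^*\in\mathbb R^n$ such that:*

*i. $\operatorname{tr}(AD^2U(\xi))\ge c\langle\xi\rangle^{\gamma-2-\beta}$ for all $A\in\mathcal A$ and all $\xi$;*

*ii. $\|D^2U(\xi')-D^2U(\xi)\|\le C\langle\xi\rangle^{\gamma-2-\beta}\|\xi'-\xi\|^\beta$ whenever $\|\xi'-\xi\|\le1$;*

*iii. $\|D^2U(\xi)\|\le C\langle\xi\rangle^{\gamma-2}$, and $\|D^jU(\xi)\|\le C_j\langle\xi\rangle^{\gamma-1}$ for every $j\ge1$;*

*iv. $\mathbb E\,\partial_{\mathbf a}^kU(\xi^*+G)>0$.*

*Proof.* Choose a smooth non-decreasing $\chi$ on $[0,\infty)$ that vanishes on $[0,1]$ and equals $1-t^{-\beta}$ for $t\ge2$. Put $h(t)=\int_0^t\chi(s)s^{\gamma-1}ds$ and $U_0=h\circ\varrho$. Then $U_0$ vanishes near the origin, and elsewhere
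$$
\nabla U_0=\chi(\varrho)\nabla\Psi,\qquad D^2U_0=\chi(\varrho)D^2\Psi+\chi'(\varrho)\varrho^{\gamma-1}\nabla\varrho\nabla\varrho^\top .
$$
Euler's identity $\xi^\top\nabla\varrho=\varrho$ gives $\|\nabla\varrho\|\ge c$. By (7), $\operatorname{tr}(AD^2U_0)$ is therefore non-negative everywhere, and is at least $c\varrho^{\gamma-2-\beta}$ where $\varrho\ge2$.

The functions $\nabla\Psi$ and $D^2\Psi$ are homogeneous of degrees $\gamma-1$ and $\gamma-2$, and the latter is locally $\beta$-Hölder. Hence $U_0$ satisfies (ii) and the bounds in (iii) on first and second derivatives.

Let $U$ be the convolution of $U_0$ with a smooth, compactly supported probability density. We take the density to be positive on a ball whose volume exceeds that of $\{\varrho\le2\}$. Then (i)–(iii) hold.

For (iv), let $h_\infty=\sup h\in(0,\infty]$. We have $0\le U<h_\infty$, and $U(\xi)\to h_\infty$ as $\|\xi\|\to\infty$. The function $\varphi(t)=\mathbb E\,U(t\mathbf a+G)$ is finite and smooth. By (iii), its derivatives of positive order tend to zero as $t\to\pm\infty$. Fatou's lemma gives
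$$
\liminf_{t\to\infty}\varphi(t)\ge h_\infty>\varphi(0),
$$
so $\varphi'$ is positive somewhere. This settles $k=1$.

Suppose that $k\ge2$ and $\varphi^{(k)}\le0$ everywhere. Then $\varphi^{(k-1)}$ is monotone with limit zero at both ends, so it vanishes. Thus $\varphi'$ is a polynomial tending to zero, and it vanishes too, which is a contradiction. Hence some $\xi^*=t\mathbf a$ satisfies (iv). $\square$

**Proposition 3.5.** *Fix $\mathbf a\ne\mathbf 0$ and integers $d_0\ge k\ge1$. If $\tau$ is sufficiently large, then there is an $(N,\delta)$-admissible functional $L$, defined on all of $\mathbb R[\mathbf x]$, such that:*

*i. $\frac23\le L(\mathbf x^\alpha)\le\frac43$ for all $\alpha$;*

*ii. $|L(\mathbf x^\alpha\bar{\mathbf x}^\nu)|\le C_\nu N^{-|\nu|/2}/\psi(\tau)$ for all $\alpha$ and all $\nu\ne0$;*

*iii. $L\big((\mathbf a^\top\bar{\mathbf x})^k\ell^{N-d_0}\big)\le-cN^{-k/2}/\psi(\tau)$.*

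*Proof.* Fix a smooth $\phi$ that equals one on $B_4$ and is supported in $B_5$. With $\mathbf e_1$ the first unit vector, put
$$
V(\xi)=\phi(\xi/\tau)\big(U(\xi)-U(\tau\mathbf e_1)\big).
$$
Integrating the gradient bound in Lemma 3.4(iii) shows that $|U(\xi)-U(\tau\mathbf e_1)|$ is at most $C\psi(\tau)$ on $B_{5\tau}$, and at most $C\tau^\gamma$ on the connected annulus $\tau\le\|\xi\|\le5\tau$. The product rule then gives
$$
|V|\le C\psi(\tau),\qquad\|D^jV\|\le C_j\ \ (j\ge1),\qquad\|D^2V(\xi)\|\le C\tau^{\gamma-2}\ \ (\|\xi\|\ge2\tau).\tag{12}
$$
For a small constant $\eta_0>0$ define
$$
L(\mathbf x^\alpha)=1-\eta V(\xi_\alpha),\qquad\xi_\alpha=\xi^*+\frac{\alpha-N\mathbf p}{\sqrt N},\qquad\eta=\frac{\eta_0}{\psi(\tau)}.
$$
Statement (i) follows from (12).

Multiplication by $\bar x_i$ acts on the array $L(\mathbf x^\alpha)$ as a forward difference. For $\nu\ne0$ it follows that
$$
L(\mathbf x^\alpha\bar{\mathbf x}^\nu)=-\eta N^{-|\nu|/2}\times\big(\text{an average of }\partial^\nu V\text{ over }\xi_\alpha+B_{|\nu|/\sqrt N}\big).\tag{13}
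$$
This proves (ii).

To check admissibility, let $|\alpha|\le N-2$. If $\|\xi_\alpha\|\le3\tau$, then (13) and Lemma 3.4(i),(ii) give
$$
L(\mathbf x^\alpha q_A)\le-\frac\eta N\big(c-CN^{-\beta/2}\big)\langle\xi_\alpha\rangle^{\gamma-2-\beta}\le0 .
$$
Suppose instead that $\|\xi_\alpha\|>3\tau$. Since $\|\xi_\alpha\|\le\|\xi^*\|+2\sqrt N\le3\sqrt N$, we have $\tau<\sqrt N$, and so $\tau^{-2}=\delta^2N$. By (12) and (13),
$$
L(\mathbf x^\alpha q_A)\le\frac{C\eta\,\tau^{\gamma-2}}N\le C\eta_0\delta^2\le\delta^2L(\mathbf x^\alpha),
$$
provided that $\eta_0$ is small enough. Thus $L$ is admissible.

For (iii), write $\ell^{N-d_0}=\mathbb E\,\mathbf x^Z$. Here $Z$ counts the outcomes $1,\dots,n$ in $N-d_0$ independent trials, in which these outcomes have probabilities $p_1,\dots,p_n$. By (12) and (13),
$$
L\big((\mathbf a^\top\bar{\mathbf x})^k\ell^{N-d_0}\big)=-\eta N^{-k/2}\big(\mathbb E\,\partial_{\mathbf a}^kV(\xi_Z)+O(N^{-1/2})\big).
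$$
The central limit theorem shows that $\xi_Z$ converges in distribution to $\xi^*+G$. The functions $\partial_{\mathbf a}^kV$ and $\partial_{\mathbf a}^kU$ are uniformly bounded and agree on $B_{4\tau}$. Along any sequence of pairs $(N,\delta)$ with $\tau\to\infty$, the expectation therefore tends to the positive number in Lemma 3.4(iv). $\square$

### 3.4 Proof of Theorem 3.1

Take $\mathbf p=\mathbf e/(n+1)$. Subtracting a constant from $f$ does not change the error, so we assume that $f(\mathbf e)=0$. The point $\mathbf e$ is feasible, and all feasible points lie within distance $C\delta$ of it. As $\delta\le1/(\tau\sqrt N)$,
$$
-CN^{-k/2}\tau^{-k}\le\operatorname{val}(6)\le0.\tag{14}
$$

Let $L\in\mathcal M_N^*\setminus\{0\}$, and consider a term $\bar{\mathbf x}^\nu$ of $f$, so that $k\le|\nu|\le d_0$. The functional $L$ is $(N',\delta)$-admissible for $N'=N-d_0+|\nu|$, and the corresponding value of $\tau$ changes by a bounded factor. Proposition 3.3 and (4) give
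$$
|L(\bar{\mathbf x}^\nu\ell^{N-d_0})|\le\frac{C\,L(\ell^{N-d_0})}{N^{k/2}\psi(\tau)}.
$$
Summing over the terms of $f$ and using (5) and (14) proves the upper bound.

Now let $L$ be the functional of Proposition 3.5. By part (i),
$$
\sum_iL(x_i\mathbf x^\alpha)\le\tfrac43n\le2nL(\mathbf x^\alpha),
$$
so $L\in\mathcal M_N^*$. The coefficients of $\ell^{N-d_0}$ are non-negative and sum to one. Hence $L(\ell^{N-d_0})\in[\frac23,\frac43]$, and by part (ii) the terms of $f$ of degree greater than $k$ contribute $O(N^{-(k+1)/2}/\psi(\tau))$ to $L(f\ell^{N-d_0})$. Part (iii) and (5) give $\lambda_r\le-cN^{-k/2}/\psi(\tau)$. Since $\psi(\tau)=o(\tau)$, the lower bound follows from (14). $\square$

### 3.5 Enhanced hierarchies

Adding (3) makes the hierarchy exact on problem (1), since it forces $L(\mathbf x^\alpha\bar x_i)=0$ for $|\alpha|\le N-2$. However, one additional variable brings the same exponents back, shifted by an integer.

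Fix $d\ge2$ and $k\ge1$, put $m=d+1$ and $\bar z=z-1$, and consider
$$
\begin{aligned}
\min_{(\mathbf x,z)\in\mathbb R^{n+1}_+}\quad&\bar z^m\bar x_1^k\\
\text{s.t.}\quad&-\bar z^mq_A(\mathbf x)\ge0\quad\text{for all }A\in\mathcal A,\\
&\bar z^i\ge0\quad(i=1,\dots,m),\qquad\bar z^{m+1}=0,\\
&n+2-\mathbf e^\top\mathbf x-z\ge0.
\end{aligned}\tag{15}
$$
Its optimal value is zero.

**Theorem 3.7.** *Add to (15) any finite, possibly empty, family of polynomial conic constraints of degree at most $d$ that hold at every point of $\mathbb R_+^{n+1}$. As $r\to\infty$, the resulting hierarchy satisfies*
$$
\operatorname{err}_r\asymp\frac1{r^{\,d+1+k/2}\,\psi(\sqrt r)},
$$
*with constants independent of the added constraints.*

*Proof.* The added constraints do not change $N$. Take $\mathbf p=\mathbf e/(n+2)$. The multiplier in Lemma 2.1, for $n+1$ variables, is then $\hat\ell=\ell+\bar z/(n+2)$.

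*Upper bound.* Let $L\in\mathcal M_N^*\setminus\{0\}$, and define $L'(h)=L(\bar z^mh)$ for $h\in\mathbb R[\mathbf x]_{\le N-m}$. This functional is $(N-m,0)$-admissible. Since $L$ vanishes on multiples of $\bar z^{m+1}$, Proposition 3.3 gives
$$
|L(\bar z^m\bar x_1^k\hat\ell^{N-m-k})|=|L'(\bar x_1^k\ell^{N-m-k})|\le\frac{C\,L'(\ell^{N-m})}{N^{k/2}\psi(\sqrt N)}.
$$
The functional $L$ is non-negative on every term of the binomial expansion of $\hat\ell^N$. Therefore
$$
L(\hat\ell^N)\ge\binom Nm(n+2)^{-m}L'(\ell^{N-m}).
$$
Together with (4) and (5), these two inequalities prove the upper bound.

*Lower bound.* Let $L_1$ be given by Proposition 3.5 with $\delta=0$, $\mathbf a=\mathbf e_1$ and $d_0=m+k$. Let $\varepsilon_0,\varepsilon_1\in(0,1)$ be constants, to be chosen in this order, and put $\sigma=N\bar z/\varepsilon_0$. Writing polynomials as $\sum_ih_i(\mathbf x)\sigma^i$, define
$$
L\Big(\sum_ih_i\sigma^i\Big)=\sum_{i=0}^d\frac1{i+1}\int_{B_1}(h_i\ell^{-N})\Big(\mathbf e+\frac\xi{\sqrt N}\Big)d\xi\ +\ \varepsilon_1L_1(h_m).\tag{16}
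$$

We claim that $L(\mathbf x^\alpha z^jh)\ge0$ whenever $|\alpha|,j\le N$, $\deg h\le d$, and
$$
H(\xi,\sigma):=h\big(\mathbf e+\xi/\sqrt N,\ 1+\varepsilon_0\sigma/N\big)\ge0\quad\text{on }B_1\times[0,1].
$$
Let $\|H\|$ denote the largest absolute value of a coefficient of $H$. For the polynomial $\mathbf x^\alpha z^jh$, the sum of integrals in (16) equals
$$
\int_{B_1}W_\alpha(\xi)\int_0^1[z^jH]_{\le d}\ d\sigma\,d\xi,\qquad W_\alpha(\xi)=(\mathbf x^\alpha\ell^{-N})\big(\mathbf e+\xi/\sqrt N\big),\tag{17}
$$
where $[\,\cdot\,]_{\le d}$ discards the powers of $\sigma$ above $d$.

The polynomial $z^j=(1+\varepsilon_0\sigma/N)^j$ has constant term one, and its other coefficients lie in $[0,\varepsilon_0]$. By equivalence of norms on univariate polynomials of degree at most $d$, the inner integral in (17) is at least $(1-C\varepsilon_0)\int_0^1H\,d\sigma$, where $C$ depends only on $d$. Fix $\varepsilon_0$ so that $C\varepsilon_0\le\frac12$.

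Uniformly on $B_1$ we have
$$
\log W_\alpha(\xi)=(\alpha-N\mathbf p)^\top\xi/\sqrt N+O(1),
$$
so $W_\alpha\ge c$ on a half of $B_1$. Equivalence of norms now shows that (17) is at least $c\|H\|$. The constant is uniform because all half-balls are rotations of one another.

The coefficient of $\sigma^m$ in $\mathbf x^\alpha z^jh$ is a combination of the polynomials $N^{|\nu|/2}\mathbf x^\alpha\bar{\mathbf x}^\nu$, $|\nu|\le d$, with coefficients bounded by $C\|H\|$. By Proposition 3.5(i),(ii), the last term of (16) has absolute value at most $C\varepsilon_1\|H\|$. A sufficiently small $\varepsilon_1$ proves the claim.

For large $N$ the claim applies to $h=1$, to $h=\bar z^i$ with $i\le d$, and to $h=n+2-\mathbf e^\top\mathbf x-z$. It also applies to every polynomial $\langle\mathbf y,\mathbf g\rangle$ arising from an added constraint. For the remaining constraints, note that $L$ vanishes on multiples of $\bar z^{m+1}$, and that
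$$
L\big(z^j\bar z^mh(\mathbf x)\big)=\varepsilon_1(\varepsilon_0/N)^mL_1(h).
$$
As $L_1$ is admissible, we conclude that $L\in\mathcal M_N^*$. Moreover,
$$
L(\bar z^m\bar x_1^k\hat\ell^{N-m-k})=\varepsilon_1(\varepsilon_0/N)^mL_1(\bar x_1^k\ell^{N-m-k})\le-\frac c{N^{m+k/2}\psi(\sqrt N)}.
$$
Finally, $\hat\ell^{N-m-k}$ is a combination of the terms $\sigma^i\ell^{N-m-k-i}$ with coefficients in $[0,1]$. Only those with $i\le m$ contribute to (16), and each contributes at most $C$. Thus $L(\hat\ell^{N-m-k})\le C$, and (5) gives the lower bound. $\square$

## 4 Applications

In this section we compute $\gamma$ for examples from the three problem classes considered in [8].

### 4.1 Polynomial optimization over the non-negative orthant

**Example 4.1.** For $\mathcal A=\{I\}$ we can take $\varrho(\xi)=\|\xi\|$ and $\gamma=2-n$. With $f=x_1$ and $\delta=0$, Theorem 3.1 gives
$$
\operatorname{err}_r\asymp\frac1{\sqrt r\,\log r}\quad(n=2),\qquad\operatorname{err}_r\asymp\frac1{\sqrt r}\quad(n\ge3).
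$$
The logarithm comes from the unbounded growth of the planar fundamental solution, which also underlies the recurrence of planar Brownian motion.

**Example 4.2.** Let $n=2$, $\kappa>1$ and $\mathcal A=\{\operatorname{Diag}(\kappa,1),\operatorname{Diag}(1,\kappa)\}$. Lemma A.1 shows that
$$
\gamma=2-\frac\pi{2\arctan\sqrt\kappa}.\tag{18}
$$
This increases continuously from $0$ to $1$ as $\kappa$ runs through $(1,\infty)$. For $f=x_1$ and $\delta=0$ we obtain
$$
\operatorname{err}_r\asymp r^{-\omega},\qquad\omega=\frac{1+\gamma}2=\frac32-\frac\pi{4\arctan\sqrt\kappa}.
$$
For every $\kappa$ the feasible set is $\{\mathbf e\}$, and near this point the largest constraint violation is comparable to $\|\bar{\mathbf x}\|^2$. The Łojasiewicz exponent is thus always two. The case $\kappa=2$ is problem (1), whose exponent $\omega_0$ is transcendental by Lemma A.2.

For $\delta>0$ the problem is convex and $\mathbf e$ is strictly feasible. Theorem 3.1 gives, uniformly for small $\delta$,
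$$
\operatorname{err}_r\asymp\begin{cases}r^{-(1+\gamma)/2}&\text{if }C\le r\le\delta^{-1},\\ \delta^\gamma\,r^{-(1-\gamma)/2}&\text{if }\delta^{-1}\le r\le c\,\delta^{-2}.\end{cases}
$$
For $\kappa=2$ the two exponents of $1/r$ are $0.6778\ldots$ and $0.3221\ldots$, and both are transcendental.

**Corollary 4.3.**

*i. For every real $\omega\ge\frac12$ there is a POP in at most three variables with $\operatorname{err}_r\asymp r^{-\omega}$.*

*ii. For every integer $d\ge2$ and real $\omega\ge d+\frac32$ there is a POP in at most four variables with $\operatorname{err}_r\asymp r^{-\omega}$, both before and after adding any finite family of conic constraints of degree at most $d$ that hold on the whole orthant.*

*iii. There is a POP in three variables with integer coefficients on which the hierarchy, with or without (3), has the transcendental exponent $3+\omega_0$.*

*Proof.* For (i), use Theorem 3.1 with $\delta=0$, $f=\bar x_1^k$ and $k=\lfloor2\omega\rfloor$. If $2\omega$ is an integer, take $n=3$ and $\mathcal A=\{I\}$. Otherwise choose $\kappa$ in (18) so that $\gamma=2\omega-k$.

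For (ii), make the same choices for the number $\omega-d-1$ and use Theorem 3.7. For (iii), use Theorem 3.7 with $d=2$, $k=1$ and $\kappa=2$. $\square$

### 4.2 Polynomial semi-definite optimization over the non-negative orthant

**Example 4.4.** For $\kappa>0$ consider the constraint
$$
(\delta^2-\|\bar{\mathbf x}\|^2)I-\kappa\,\bar{\mathbf x}\bar{\mathbf x}^\top\succeq0 .
$$
It generates the same hierarchy as $\mathcal A=\{I+\kappa\mathbf v\mathbf v^\top:\|\mathbf v\|=1\}$. As for the Pucci operators [4], the fundamental solution is radial. With $\varrho(\xi)=\|\xi\|$,
$$
\operatorname{tr}(AD^2\Psi)=\|\xi\|^{\gamma-2}\Big(\operatorname{tr}A+(\gamma-2)\frac{\xi^\top A\xi}{\|\xi\|^2}\Big).\tag{19}
$$
Equation (7) becomes $n+\kappa+(\gamma-2)(1+\kappa)=0$, so $\gamma=1-\frac{n-1}{1+\kappa}$. For $f=x_1$ and $\delta=0$ the rate has a threshold at $\kappa=n-2$:
$$
\operatorname{err}_r\asymp\begin{cases}r^{-1/2}&\text{if }\kappa<n-2,\\ r^{-1/2}/\log r&\text{if }\kappa=n-2,\\ r^{-1+\frac{n-1}{2(1+\kappa)}}&\text{if }\kappa>n-2.\end{cases}
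$$

### 4.3 Polynomial second-order cone optimization over the non-negative orthant

**Example 4.5.** Let $n=2$ and $0<\kappa<1$, and consider the second-order cone constraint
$$
\kappa\,\big\|(\bar x_1^2-\bar x_2^2,\ 2\bar x_1\bar x_2)\big\|\le\delta^2-\bar x_1^2-\bar x_2^2 .
$$
Here $\mathcal A$ consists of the symmetric matrices with eigenvalues $1\pm\kappa$, and (19) gives $\gamma=2\kappa/(1+\kappa)$. For $f=x_1$ and $\delta=0$,
$$
\operatorname{err}_r\asymp r^{-\frac12-\frac\kappa{1+\kappa}}.
$$
The constraint is pointwise equivalent to the scalar inequality $(1+\kappa)\|\bar{\mathbf x}\|^2\le\delta^2$. For $\delta=0$ that description has error $\Theta(r^{-1/2}/\log r)$ by Example 4.1. In this example, keeping the constraint in conic form strictly improves the exponent.

## 5 Conclusion

We have determined the order of the error of the Dickinson–Povh hierarchy for small concentric ellipsoidal constraints. These examples limit any quantitative form of its convergence theorem. The exact exponent is not determined by the objective, the feasible set and the Łojasiewicz exponent, and it can be transcendental for integer data. Adding constraints of bounded degree that hold on the whole orthant does not exclude such exponents.

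Two questions remain open here. We do not know whether semi-algebraic data can give an irrational asymptotic exponent below $\frac12$. We also do not know whether an irrational exponent can persist as $r\to\infty$ on a fixed problem satisfying a constraint qualification, since for $\delta>0$ our estimates stop at level $c/\delta^2$.

## A Proofs for Example 4.2

**Lemma A.1.** *For $\kappa>1$ and $\mathcal A=\{\operatorname{Diag}(\kappa,1),\operatorname{Diag}(1,\kappa)\}$, the exponent $\gamma(\mathcal A)$ is given by (18).*

*Proof.* Put $\vartheta=\arctan\sqrt\kappa\in(\frac\pi4,\frac\pi2)$, and define $\gamma\in(0,1)$ by $(2-\gamma)\vartheta=\frac\pi2$. On the sector $|\xi_2|\le\xi_1$, $\xi\ne0$, let
$$
\zeta=\xi_1+i\sqrt\kappa\,\xi_2,\qquad S(\xi)=\operatorname{Re}\zeta^\gamma,
$$
using the principal branch. Since $|\arg\zeta|\le\vartheta$, we have $S>0$ and
$$
\partial_1^2S=\gamma(\gamma-1)|\zeta|^{\gamma-2}\cos\big((2-\gamma)\arg\zeta\big)\le0,\qquad\partial_2^2S=-\kappa\,\partial_1^2S .
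$$
Hence
$$
\kappa\,\partial_1^2S+\partial_2^2S=0,\qquad\partial_1^2S+\kappa\,\partial_2^2S=(1-\kappa^2)\,\partial_1^2S\ge0 .
$$
On the ray $\xi_1=\xi_2>0$,
$$
\partial_1S-\partial_2S=\gamma\operatorname{Re}\big((1-i\sqrt\kappa)\zeta^{\gamma-1}\big)=\gamma\sqrt{1+\kappa}\,|\zeta|^{\gamma-1}\cos\big((2-\gamma)\vartheta\big)=0 .
$$

The function $S$ is even in $\xi_2$, so it extends to $\mathbb R^2\setminus\{0\}$ by the symmetries of the square. Near each diagonal ray, the extension is the even reflection of a smooth function with zero normal derivative. It is therefore locally of class $C^{2,1}$. These symmetries also preserve $\mathcal A$. Thus $\varrho=S^{1/\gamma}$ and $\Psi=(S-1)/\gamma$ have the properties in Theorem 2.3. $\square$

**Lemma A.2.** *The number $\arctan(\sqrt2)/\pi$ is transcendental, and hence so is $\omega_0$.*

*Proof.* For $\vartheta=\arctan\sqrt2$ we have $\exp(2i\vartheta)=(-1+2i\sqrt2)/3$. Its primitive minimal polynomial is $3t^2+2t+3$, so it is not an algebraic integer and hence not a root of unity. Therefore $2\vartheta/\pi$ is irrational.

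If $2\vartheta/\pi$ were algebraic, then the Gelfond–Schneider theorem [13, Chapter 10] would make $(-1)^{2\vartheta/\pi}=\exp(2i\vartheta)$ transcendental, which is a contradiction. $\square$
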